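\documentclass[12pt]{article}
\usepackage[hmargin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\pat}{pat}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\MI}{MI}
\DeclareMathOperator{\ent}{ent}
\newcommand{\R}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\Tac}{\Theta_0^{\mathrm{ac}}}

\begin{document}
\title{A Characterization of Exact Tests for\\ Equality in Dependence Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\textbf{Abstract}\end{center}
We determine all exact finite sample tests of the hypothesis that two independent random samples with unknown margins have the same copula. For absolutely continuous distributions, in any dimension and at any sample sizes, a test is exact if and only if its average over the order of the observations is, almost everywhere, the nominal level plus a finite sum of terms that change sign when the rank patterns of two subsamples are exchanged. The test is not assumed to be based on ranks. It follows that no test of copula equality is strictly unbiased. Analogous characterizations hold for radial symmetry and bivariate exchangeability. We then find the best exponential rate at which a valid $p$-value can decay, for continuous margins and sample proportions with a limit in $(0,1)$. It is the Jensen--Shannon divergence minimized over the margins. A single randomized rank $p$-value, exactly uniform under the null hypothesis, attains this rate at every fixed alternative. Tests that permute the rank patterns of blocks of observations fall strictly short at every alternative.

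\section{Introduction}

Whether two populations have the same dependence structure is a question about copulas. A distribution function $H$ on $\R^d$ with continuous margins $F_1,\dots,F_d$ can be written as
\begin{equation}
H(x_1,\dots,x_d)=C(F_1(x_1),\dots,F_d(x_d))
\end{equation}
for a unique copula $C$ (Sklar, 1959), and $C$ is what remains of $H$ when the scale of each variable is disregarded. R\'emillard and Scaillet (2009) tested the equality of two copulas with a multiplier bootstrap. Seo (2018) proposed to permute the normalized ranks of the two samples and to rank them again after each permutation, and found null rejection rates close to the nominal level with only five observations in one group. Later proposals include the smooth test of Ngounou Bakam and Pommeret (2024) and the pattern-based tests of Baringhaus and Gr\"ubel (2026). The level of each of these two-sample tests is justified asymptotically.

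For the smaller hypothesis that two distributions are equal, the finite sample theory has long been complete. Permutation tests are exact, and by the theorem of Scheff\'e (1943) and Lehmann and Stein (1949), no other test is. That theorem rests on a complete sufficient statistic, namely the pooled sample. Under copula equality the two samples are measured on unrelated scales and cannot be pooled. The situation resembles the Behrens--Fisher problem, where Linnik (1968) described exact tests by means of ideals of analytic functions. Here, however, the common parameter and the nuisance parameters are both infinite dimensional.

In this paper we prove the counterpart of the Lehmann--Stein theorem for copula equality. There is one evident source of exactness. If $k$ observations from each sample are ranked among themselves, then under the null hypothesis the two resulting rank patterns are exchangeable and independent of the other observations. Theorem 3.1 shows that, for absolutely continuous distributions, this is the only source: such exchanges generate every exact test linearly. The result covers all measurable tests, including those that use the numerical values of the data. As a consequence, for any sample sizes there are two distinct smooth copulas against which no unbiased test has power above its level, whatever the marginal densities. The same method describes all exact tests of the two symmetry hypotheses studied by Beare and Seo (2020).

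One might conclude that it is enough to divide the samples into blocks and permute their rank patterns. Our second set of results shows that it is not. For continuous margins and sample proportions with a limit in $(0,1)$, we compute the optimal Bahadur exponent over all valid tests. We construct one exact randomized test that attains it at every alternative, and we show that block permutation tests attain it at none.

Several ingredients come from earlier work. Removing a nuisance parameter within blocks and then comparing the blocks is the idea of Moses (1963). That bivariate pattern frequencies generate a polynomial algebra is due to Vargas (2014); see also Garbe et al.\ (2025). Ramsey-type arguments are a standard way to replace a procedure by one that uses only order relations and has the same worst case performance (see, e.g., Diakonikolas et al., 2023). Such a reduction does not describe the original procedure, and the main new step in Theorem 3.1 is an identity that does. Zhang et al.\ (2024) give general conditions for the existence of exact $p$-values and e-values, with constructions for null hypotheses generated by finitely many distributions. Our upper bound on the exponent follows the argument of Raghavachari (1970) and Bahadur (1971). H\'ajek (1974) showed that ranks attain the corresponding bound in the univariate two-sample problem, and a minimization over margins also appears in the large deviation principle of Borga et al.\ (2024).

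Section 2 sets up the problem and describes what survives of the permutation method. Section 3 contains the characterizations. Section 4 constructs the optimal exact test, and Section 5 concludes. All proofs are in the Appendix.

\section{Exactness and the permutation method}

Let $X^1,\dots,X^n$ and $Y^1,\dots,Y^m$ be independent random samples from distributions $H_1$ and $H_2$ on $\R^d$, where $d\ge2$, and put $N=n+m$. All margins are continuous, and the two copulas are $C_1$ and $C_2$. The null set is
\[
\Theta_0=\{(H_1,H_2):C_1=C_2\},
\]
and $\Tac$ denotes the pairs in $\Theta_0$ for which both distributions have Lebesgue densities.

A test is a Borel function $\phi$ of the data with values in $[0,1]$. Given $\alpha\in(0,1)$, we call it \textit{exact} on a set of pairs if $E\phi=\alpha$ at every pair in the set. (The classical term is \textit{similar}.) We write $\Sym\phi$ for the average of $\phi$ over the $n!\,m!$ reorderings within the two samples, and call $\phi$ \textit{symmetric} if $\phi=\Sym\phi$. The tests $\phi$ and $\Sym\phi$ have the same power function, so exactness is a property of $\Sym\phi$.

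For points $x^1,\dots,x^k\in\R^d$ with no ties in any coordinate, the \textit{pattern} $\pat(x^{1:k})$ is the unordered set of their $k$ vectors of coordinatewise ranks. Let $\cS_k$ be the finite set of patterns of size $k$. When $d=2$, for example, $\cS_2$ consists of the concordant and the discordant pair. The law of $\pat(X^{1:k})$ depends on $H_1$ only through $C_1$.

\begin{definition}
A \textit{swap term} of order $k\le\min(n,m)$ is a statistic
\begin{equation}
\Psi_k(x,y)=\psi\big(\pat(x^{1:k}),\pat(y^{1:k});\,x^{k+1:n},y^{k+1:m}\big),
\end{equation}
where $\psi$ is bounded and Borel, and $\psi(\sigma,\tau;\cdot)=-\psi(\tau,\sigma;\cdot)$ for all $\sigma,\tau\in\cS_k$.
\end{definition}

Under $\Theta_0$ the two patterns in (2) are i.i.d.\ and independent of the other arguments, so a swap term has mean zero. The same reasoning applied to many blocks gives the natural form of the permutation method for this problem.

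\begin{definition}
A \textit{block permutation test} of level $\alpha$ is obtained as follows. A set of indices, possibly empty or random, is chosen independently of the data, and the corresponding observations are set aside. Using these observations and external randomization, the remaining indices of each sample are divided into blocks. The test is a function of the observations set aside, the randomization and the patterns of the blocks. Its average over all permutations of the patterns among blocks of equal size must be at most $\alpha$, for every value of its arguments.
\end{definition}

These tests have level $\alpha$ on $\Theta_0$. Unlike classical permutation tests, they depend on the order in which the observations are listed, or else on randomization. For exact tests this cannot be avoided.

\begin{proposition}
No symmetric test with values in $\{0,1\}$ is exact on $\Tac$.
\end{proposition}

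\section{Characterization of exact tests}

We now state the main result.

\begin{theorem}
Let $d\ge2$ and $n,m\ge1$. A test $\phi$ is exact on $\Tac$ if and only if there are swap terms $\Psi_k$ of order $k$ such that
\begin{equation}
\Sym\phi=\alpha+\sum_{k=2}^{\min(n,m)}\Sym\Psi_k
\end{equation}
Lebesgue almost everywhere. If (3) holds at all samples without ties, then $\phi$ is exact on all of $\Theta_0$.
\end{theorem}

For an illustration take $d=n=m=2$. A test is then an arbitrary function of eight real numbers. According to the theorem, the only symmetric exact tests are
\[
\alpha+c\,\big(1\{X^1,X^2\text{ concordant}\}-1\{Y^1,Y^2\text{ concordant}\}\big).
\]
At larger sample sizes the numerical values of the data may enter, but only as weights on comparisons between the ranks of other observations.

The idea of the proof is as follows. The ordinal sum $C\oplus C'$ places a copy of $C'$ above a copy of $C$ in every coordinate. Take any $H_1$ and $H_2$, with copulas that need not be equal, and consider
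\begin{equation}
C_1\oplus g\oplus C_2\oplus g'
\end{equation}
for two further copulas $g$ and $g'$. One choice of margins displays the first summand as $H_1$ and pushes the others to $+\infty$. Another choice displays the third summand as $H_2$, and pushes the first two to $-\infty$ and the last to $+\infty$. The two distributions share the copula (4), so exactness gives an identity in which both $H_1$ and $H_2$ appear. This identity remains true when $g$ and $g'$ range over a group of formal series that contains the copulas. Taking for $g$ the formal inverse of $C_1$, and for $g'$ the formal inverse of $C_2$ followed by an arbitrary element, reduces the problem to one about ranks alone. The latter is solved by unique factorization in the algebra of pattern probabilities.

Theorem 3.1 identifies the alternatives that exact tests can detect. Recall that a test is \textit{unbiased} if its rejection probability is at most $\alpha$ under the null hypothesis and at least $\alpha$ under the alternative. It is \textit{strictly unbiased} if the second inequality is always strict.

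\begin{corollary}
Consider the model in which $H_1$ and $H_2$ have Lebesgue densities, and let $k=\min(n,m)$.
\begin{enumerate}
\item[(i)] Some exact test has power different from $\alpha$ at $(H_1,H_2)$ if and only if $\pat(X^{1:k})$ and $\pat(Y^{1:k})$ have different laws.
\item[(ii)] There are copulas $C_1\ne C_2$ with smooth positive densities, depending only on $k$ and $d$, at which every unbiased test has power exactly $\alpha$, for all absolutely continuous margins. In particular, no test is strictly unbiased.
\end{enumerate}
\end{corollary}

The method also applies to hypotheses of symmetry in one sample. Let $\pi$ be a permutation of $\{1,\dots,d\}$ that is its own inverse. Call a copula $C$ \textit{$\pi$-symmetric} if $U\sim C$ has the same law as $(1-U_{\pi(1)},\dots,1-U_{\pi(d)})$. When $\pi$ is the identity, this is radial symmetry. When $d=2$ and $\pi$ is the transposition, the copula of $(X_1,-X_2)$ is $\pi$-symmetric if and only if the copula of $(X_1,X_2)$ is exchangeable. For $\sigma\in\cS_k$, let $\bar\sigma$ be the pattern obtained by replacing each rank vector $(r_q)$ with $(k+1-r_{\pi(q)})$.

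\begin{theorem}
A test $\phi(X^1,\dots,X^n)$ has rejection probability $\alpha$ under every absolutely continuous distribution with a $\pi$-symmetric copula if and only if
\[
\Sym\phi=\alpha+\sum_{k=2}^n\Sym\psi_k\big(\pat(x^{1:k});\,x^{k+1:n}\big)
\]
almost everywhere, for bounded Borel functions with $\psi_k(\bar\sigma;\cdot)=-\psi_k(\sigma;\cdot)$.
\end{theorem}

\begin{remark}
Corollary 3.1 separates copula equality from distributional equality, for which two observations from each population already permit a strictly unbiased test (see Lehmann, 1951, for the univariate case). It also rules out an analogue of the unbiased kernel two-sample statistics. Indeed, a bounded statistic with mean zero on $\Tac$ is a multiple of $\phi-\alpha$ for an exact test $\phi$. Its mean therefore vanishes at the alternatives in part (ii), even if that mean is allowed to depend on the margins elsewhere.
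\end{remark}

\begin{remark}
For small $\varepsilon$, the test $\alpha+\varepsilon\Psi_k$ is a block permutation test with two blocks. Thus every exact test has the power function of an affine combination of block permutation tests. The next section shows that ``affine'' cannot be replaced with ``convex''.
\end{remark}

\section{Test construction and optimality}

In this section no densities are assumed. The samples are initial segments of two infinite sequences, and $n/N\to\lambda\in(0,1)$ as $N\to\infty$. A possibly randomized $p$-value $p_N$ is \textit{valid} if $\Pr(p_N\le t)\le t$ for all $t\in[0,1]$ and all pairs in $\Theta_0$.

For distributions $K_1,K_2$ with mixture $\bar K=\lambda K_1+(1-\lambda)K_2$, the Jensen--Shannon divergence is
\[
J_\lambda(K_1,K_2)=\lambda\KL(K_1\|\bar K)+(1-\lambda)\KL(K_2\|\bar K).
\]
Define
\begin{equation}
I_\lambda(C_1,C_2)=\inf J_\lambda(K_1,K_2),
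\end{equation}
where the infimum is over all $K_1,K_2$ with continuous margins and copulas $C_1,C_2$.

\begin{lemma}
The infimum in (5) is attained, and it is positive if and only if $C_1\neq C_2$. The map $(\lambda,C_1,C_2)\mapsto I_\lambda(C_1,C_2)$ is lower semicontinuous when copulas carry the supremum norm.
\end{lemma}

We construct a $p$-value $p_N^*$ in four steps. Put $L=\lfloor\sqrt{\min(n,m)}\rfloor$, $k=\lfloor n/L\rfloor$, $l=\lfloor m/L\rfloor$ and $b=k+l$. Form $L$ disjoint groups, each with $k$ observations from the first sample and $l$ from the second, and let $r=L-2-\lceil b/k\rceil$. If a sample is empty or $r<1$, let $p_N^*$ be an independent uniform variable. The empirical copula of a pattern of size $j$ is the empirical distribution function of its rank vectors divided by $j$. All distances are in the supremum norm.

\textit{Step 1.} Let $D_1,D_2$ be the two empirical copulas of the first group. Let $\mathcal A\subset\cS_k\times\cS_l$ consist of the pairs of patterns whose empirical copulas are within $\eta=b^{-1/4}$ of $D_1$ and $D_2$, respectively. For $\omega\in\cS_b$, let $a(\omega)$ be the fraction of the $\binom bk$ divisions of $\omega$ into $k$ and $l$ points that produce a pair in $\mathcal A$. Put $\bar a=\max_\omega a(\omega)$, which is positive. If $\bar a>1/2$, stop and let $p_N^*$ be an independent uniform variable.

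\textit{Step 2.} From the second group take $\min(k,l)$ observations of each sample and compute their two empirical copulas. Set $Z=1$ if the first is closer to $D_1$ than the second, set $Z=0$ if it is farther, and toss a fair coin if there is a tie.

\textit{Step 3.} For the next $r$ groups, let $\xi_i$ indicate that the pair of patterns in the $i$-th of them belongs to $\mathcal A$. From the remaining groups take $b$ observations of the first sample, and let $\Omega$ be their pattern.

\textit{Step 4.} Compute
\begin{equation}
\chi=Z\prod_{i=1}^r\xi_i+(1-Z)\,\{\bar a-a(\Omega)\}\sum_{j=0}^{r-1}\bar a^{\,r-1-j}\prod_{i=1}^j\xi_i .
\end{equation}
With probability $\chi$ draw $p_N^*$ uniformly from $(0,\bar a^r/2)$, and otherwise draw it uniformly from $(\bar a^r/2,1)$.

The first term in (6) is a conservative test. The second term is an unbiased estimate of the amount by which it is conservative, and the coin $Z$ keeps the two terms from being positive together. The same pattern $\Omega$ serves in all $r$ summands, so the correction uses a vanishing fraction of the data.

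\begin{lemma}
We have $0\le\chi\le1$. For all $n,m$ and every pair in $\Theta_0$, $p_N^*$ is uniformly distributed on $(0,1)$.
\end{lemma}

\begin{theorem}
Let $H_1,H_2$ have continuous margins, and let $n/N\to\lambda\in(0,1)$.
\begin{enumerate}
\item[(i)] Every sequence of valid $p$-values satisfies $\limsup -N^{-1}\log p_N\le I_\lambda(C_1,C_2)$ almost surely.
\item[(ii)] We have $-N^{-1}\log p_N^*\to I_\lambda(C_1,C_2)$ almost surely.
\end{enumerate}
\end{theorem}

Part (i) applies to $p$-values that are conservative, use more than the ranks, or are designed for the particular pair $(H_1,H_2)$. By part (ii), the exact test that rejects when $p_N^*\le\alpha_N$ has power tending to one whenever $\limsup-N^{-1}\log\alpha_N<I_\lambda(C_1,C_2)$. The permutation method cannot match this.

\begin{theorem}
In the setting of Theorem 4.1, let $C_1\ne C_2$ and let $(K_1,K_2)$ attain (5). If block permutation tests of levels $\alpha_N$ have power tending to one at $(H_1,H_2)$, then
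\[
\limsup -N^{-1}\log\alpha_N\ \le\ \tfrac12J_\lambda(K_1^{\otimes2},K_2^{\otimes2})\ <\ I_\lambda(C_1,C_2).
\]
\end{theorem}

Exact $p$-values from successive batches can be combined into a martingale, as in Vovk et al.\ (2005). Suppose that the observations arrive one at a time, with $\lfloor\lambda N\rfloor$ of the first $N$ coming from $H_1$. Cut the stream into batches of $1,2,3,\dots$ observations, and let $p^{(t)}$ be the $p$-value constructed above from batch $t$, with fresh randomization. Let $M_N$ be the product of $t^{-1}(p^{(t)})^{1/t-1}$ over the batches completed by time $N$.

\begin{corollary}
Under $\Theta_0$, $(M_N)$ is a martingale with mean one in its own filtration, so that $\Pr(\sup_NM_N\ge1/\alpha)\le\alpha$. For every pair with continuous margins, $N^{-1}\log M_N\to I_\lambda(C_1,C_2)$ almost surely. No sequence of nonnegative statistics with mean at most one on $\Theta_0$ has a larger exponential growth rate.
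\end{corollary}

\begin{remark}
Let $d=2$, and let $C_1$ and $C_2$ be the comonotone and countermonotone copulas. Then $K_1$ and $K_2$ are mutually singular for all continuous margins. Hence $I_\lambda$ and $J_\lambda(K_1^{\otimes2},K_2^{\otimes2})$ both equal $\ent(\lambda)=-\lambda\log\lambda-(1-\lambda)\log(1-\lambda)$. Block permutation tests lose at least half of the optimal exponent.
\end{remark}

\begin{remark}
The minimization in (5) can matter a great deal. For uniform $U$ and $\theta\in(0,1)$, the law of $(U,U+\theta\bmod1)$ is a copula carried by two segments with masses $1-\theta$ and $\theta$. Two such copulas with $\theta\ne\theta'$ are mutually singular, so their divergence is $\ent(\lambda)$. After a change of margins they are carried by the same two segments. Thus $I_\lambda$ is at most the divergence between two Bernoulli laws, which tends to zero as $\theta'\to\theta$.
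\end{remark}

\section{Final remarks}

For equality of distributions, the exact tests are the permutation tests. For equality of copulas, exchanges of rank patterns still generate all exact tests in the absolutely continuous model (Theorem 3.1), but they do so linearly. Some exact tests are strictly better, in the sense of Bahadur, than every block permutation test (Theorems 4.1 and 4.2).

The construction in Section 4 is meant to establish what is attainable against fixed alternatives. It involves a maximization over patterns, and we make no claim about its computing cost or its power in small samples. The characterization is proved for absolutely continuous distributions. Paired samples, ties and more than two groups are not treated.

\appendix
\section{Proofs}

For a list $z$ of points and a set $S$ of labels, $z^S$ denotes the corresponding sublist. We write $\mathsf U(B)$ for the uniform law on a box $B$.

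\begin{lemma}
Let $f$ be a bounded symmetric Borel function of the two samples.
\begin{enumerate}
\item[(i)] If $Ef=0$ for all pairs of absolutely continuous laws, then $f=0$ almost everywhere.
\item[(ii)] If $Ef=0$ on $\Tac$, then
\begin{equation}
\sum_{S\subset\{1,\dots,N\},\ |S|=n}f(z^S,\tilde z^{S^c})=0
\end{equation}
for almost all pairs of lists $z,\tilde z\in(\R^d)^N$ in which points with the same label have the same rank vector.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof of Lemma A.1.}
For (ii), take boxes $B_1,\dots,B_N$ whose projections on each axis have disjoint closures. Take boxes $\tilde B_1,\dots,\tilde B_N$ with the same property and in the same order on each axis. Increasing piecewise linear maps of the coordinates carry $H_1=\sum w_i\mathsf U(B_i)$ to $H_2=\sum w_i\mathsf U(\tilde B_i)$, so this pair is in $\Tac$ for every probability vector $w$. The mean of $f$ is a homogeneous polynomial in $w$ that vanishes on the simplex, hence identically. The coefficient of $w_1\cdots w_N$ is $n!\,m!$ times the average of the left side of (7) over $\prod B_i\times\prod\tilde B_i$. Lebesgue's differentiation theorem gives (ii).

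For (i), use $n$ arbitrary boxes for $H_1$ and $m$ for $H_2$, with separate weights, and take the coefficient of the product of all weights. This also covers the case $m=0$. \qed

\bigskip\noindent\textbf{Proof of Proposition 2.1.}
Suppose that $\phi$ is such a test. Draw $z^i$ and $\tilde z^i$ independently and uniformly from $(i,i+1)^d$ for $i\ge1$. Almost surely, (7) holds with $f=\phi-\alpha$ for any $N$ of the $z^i$ and any $N$ of the $\tilde z^i$, each listed in increasing order. Fix such a realization. Color each set $\{i_1<\dots<i_N\}$ by the value of
\[
\phi(z^{i_1},\dots,z^{i_n};\tilde z^{i_{n+1}},\dots,\tilde z^{i_N}).
\]
By Ramsey's theorem there is an infinite set whose $N$-element subsets all have one color. Use its first $N$ elements for $z$ and its next $N$ elements for $\tilde z$. All terms in (7) are then equal, so $\alpha\in\{0,1\}$, a contradiction. \qed

\bigskip
We next introduce the algebra of patterns. Let $\mathcal H$ be the space of formal series $s=\sum_\sigma s_\sigma\sigma$ with real coefficients, where $\sigma$ runs over patterns of all sizes. The empty pattern is written $1$. The product $\rho\kappa$ of two patterns is their ordinal sum, in which every point of $\kappa$ exceeds every point of $\rho$ in each coordinate. This makes $\mathcal H$ an associative algebra. A series with constant term one has the inverse $\sum_{j\ge0}(1-s)^j$. Define
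\[
\Delta\rho=\sum_{S}\rho^S\otimes\rho^{S^c},
\]
where $S$ runs over the subsets of the points of $\rho$ and $\rho^S$ is the pattern of $S$. A subset of $\rho\kappa$ is a subset of $\rho$ together with a subset of $\kappa$, so $\Delta(\rho\kappa)=\Delta(\rho)\Delta(\kappa)$. It follows that
\[
\mathcal G=\{s\in\mathcal H:\ s\text{ has constant term one and }\Delta s=s\otimes s\}
\]
is a group. For a finite absolutely continuous measure $\mu$ on $\R^d$, put
\[
\Gamma(\mu)=\sum_{k\ge0}\frac1{k!}\int\pat(z^{1:k})\,d\mu^{\otimes k}(z).
\]
Since $\binom kj/k!=1/\{j!(k-j)!\}$, we have $\Gamma(\mu)\in\mathcal G$.

Let $\cR_k$ be the space of real functions on $\cS_k$, extended by zero to other patterns, and let $\cR=\bigoplus_k\cR_k$. Define $A(s)=\sum_\sigma A(\sigma)s_\sigma$ for $A\in\cR$ and $s\in\mathcal H$. Give $\cR$ the commutative and associative product
\[
(AB)(\rho)=\sum_SA(\rho^S)B(\rho^{S^c}).
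\]
Then $s\in\mathcal G$ if and only if $A\mapsto A(s)$ is a unital algebra homomorphism from $\cR$ to $\R$.

With the coproduct dual to the ordinal sum, $\cR$ is a graded bialgebra with $\cR_0=\R$, and hence a Hopf algebra. We use the following classical theorem (Milnor and Moore, 1965; Cartier, 2007, Section 3.8). \textit{A commutative graded Hopf algebra over a field of characteristic zero, whose component of degree zero is the ground field, is a polynomial algebra on homogeneous generators.} Fix such generators of $\cR$. Their values can be prescribed arbitrarily by a choice of $s\in\mathcal G$. Therefore an element of $\cR$ that vanishes on $\mathcal G$ is zero.

\begin{lemma}
Let $\mathcal K_{k,l}$ be the space of $c\in\cR_k\otimes\cR_l$ such that $\sum_{\sigma,\tau}c(\sigma,\tau)s_\sigma s_\tau=0$ for all $s\in\mathcal G$. It is spanned by the elements
\begin{equation}
AV\otimes BW-BV\otimes AW,\qquad A,B\in\cR_j,\quad V\in\cR_{k-j},\quad W\in\cR_{l-j},
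\end{equation}
with $2\le j\le\min(k,l)$.
\end{lemma}

\noindent\textbf{Proof of Lemma A.2.}
By the preceding paragraph, $\mathcal K_{k,l}$ is the kernel of the multiplication map $\cR_k\otimes\cR_l\to\cR_{k+l}$, and it contains (8). This map sends tensor products of monomials to monomials. Its kernel is therefore spanned by the differences $P\otimes Q-P'\otimes Q'$, where the four factors are monomials and $PQ=P'Q'$. Let $V$ be the greatest common divisor of $P$ and $P'$, and write $P=AV$ and $P'=BV$. Then $A$ and $B$ are coprime and have the same degree $j$. From $AQ=BQ'$ we get $Q=BW$ and $Q'=AW$ for a monomial $W$. If $j\le1$ the difference is zero, because $\cR_j$ is one dimensional. \qed

\bigskip
We also need to evaluate a measurable function at points that have been sent to infinity. Fix a free ultrafilter on the positive integers. Let $w$ be an essentially bounded function of finitely many real variables, one of which is $v$. Define $\mathcal L_v^+w$ as the weak$^*$ limit of $\int_j^{j+1}w\,dv$ along the ultrafilter, in the space $L^\infty$ of the other variables. Define $\mathcal L_v^-w$ in the same way with the intervals $(-j-1,-j)$. The limits exist by the Banach--Alaoglu theorem. These operators are linear contractions with the following properties.
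\begin{enumerate}
\item[(a)] $\mathcal L_v^\pm1=1$, and bounded factors that do not depend on $v$ can be taken outside.
\item[(b)] The result is not affected by adjoining variables on which $w$ does not depend.
\item[(c)] $\mathcal L_v^+w$ does not change if $w$ is multiplied by the indicator that $v$ exceeds some specified other variables. The same holds for $\mathcal L_v^-$ with the inequalities reversed.
\end{enumerate}
Property (a) is immediate, (b) follows from Fubini's theorem, and (c) follows from dominated convergence.

Suppose that some points of a list are designated as high and some as low, and that ranks are prescribed within each of these two sets. To \textit{send them to infinity} means the following. For $q=1,\dots,d$ in turn, apply $\mathcal L^+$ to the $q$-th coordinates of the high points, from the highest rank down, and then apply $\mathcal L^-$ to those of the low points, from the lowest rank up. When there are two lists, the first is treated first. On any sublist, this rule induces the rule for that sublist.

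Let $f$ be bounded and symmetric. Define $f^\sharp(x,\kappa;\rho,y,\kappa')$ as the result of this operation when the first sample consists of the list $x$ and high points with pattern $\kappa$, and the second consists of low points with pattern $\rho$, the list $y$, and high points with pattern $\kappa'$. By symmetry the labelling of the patterns is irrelevant. Set $f^\sharp=0$ unless the two samples have sizes $n$ and $m$, and extend $f^\sharp$ linearly in each of its three pattern arguments. For finite absolutely continuous measures $\mu,\nu$ and $s_1,s_2,s_3\in\mathcal H$, put
\[
[\mu,s_1;s_2,\nu,s_3]=\sum_{i,j\ge0}\frac1{i!\,j!}\iint f^\sharp(x,s_1;s_2,y,s_3)\,d\mu^{\otimes i}(x)\,d\nu^{\otimes j}(y).
\]
Only finitely many terms are nonzero.

\begin{lemma}
If $Ef=0$ on $\Tac$, then for all such $\mu,\nu$ and all $g,g'\in\mathcal G$,
\begin{equation}
[\,\mu,\ g\,\Gamma(\nu)\,g';\ \Gamma(\mu)\,g,\ \nu,\ g'\,]=0.
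\end{equation}
\end{lemma}

\noindent\textbf{Proof of Lemma A.3.}
Fix the rank vectors of a list $x$ of $i$ points and of a list $y$ of $j$ points. Fix patterns $\rho,\kappa$ such that the four sizes add up to $N$. Consider lists $z$ and $\tilde z$ that both have the labelled ranks of the ordinal sum $\pat(x)\,\rho\,\pat(y)\,\kappa$. In $z$, let the first summand be $x$ and designate the other three as high. In $\tilde z$, let the third summand be $y$, and designate the first two as low and the last as high.

Multiply (7) by the indicator that $z$ and $\tilde z$ have these ranks. The product is zero almost everywhere. Now send the designated points to infinity. Each variable, when its turn comes, is the largest or the smallest remaining one in its coordinate and list. By (c) and (a), the indicator thus reduces to the indicator that $x$ and $y$ have the fixed ranks. By (a) and (b), each term of (7) is affected only by the operators of its own variables. There are finitely many choices of ranks, so for almost all $x,y$,
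\begin{equation}
\sum_{S_1,\dots,S_4}f^\sharp\Big(x^{S_1},\ \rho^{S_2}\pat(y^{S_3})\,\kappa^{S_4};\ \pat(x^{S_1^c})\,\rho^{S_2^c},\ y^{S_3^c},\ \kappa^{S_4^c}\Big)=0.
\end{equation}
Here $S_1,\dots,S_4$ run over all subsets of the four summands. If the sizes do not add up to $N$, then (10) holds trivially.

Integrate (10) with respect to $\mu^{\otimes i}/i!$ and $\nu^{\otimes j}/j!$, multiply by $g_\rho g'_\kappa$, and sum over $i,j,\rho,\kappa$. The points $x^{S_1^c}$ produce the factor $\Gamma(\mu)$, and the points $y^{S_3}$ produce $\Gamma(\nu)$. The sum over $\rho$ and $S_2$ produces $\Delta g=g\otimes g$, and the sum over $\kappa$ and $S_4$ produces $g'\otimes g'$. This gives (9). \qed

\bigskip\noindent\textbf{Proof of Theorem 3.1.}
Swap terms have mean zero on $\Theta_0$, which proves both statements of sufficiency. Conversely, let $\phi$ be exact on $\Tac$ and put $f=\Sym\phi-\alpha$. For $s,s'\in\mathcal H$ define
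\[
T(\mu,\nu;s,s')=[\,\mu,\ \Gamma(\mu)^{-1}s;\ 1,\ \nu,\ \Gamma(\nu)^{-1}s'\,].
\]
When $s=\Gamma(\mu)$ and $s'=\Gamma(\nu)$, no point is at infinity, so
\begin{equation}
T(\mu,\nu;\Gamma(\mu),\Gamma(\nu))=\frac1{n!\,m!}\iint f\,d\mu^{\otimes n}d\nu^{\otimes m}.
\end{equation}
On the other hand, Lemma A.3 with $g=\Gamma(\mu)^{-1}$ and $g'=\Gamma(\nu)^{-1}s$ yields
\begin{equation}
T(\mu,\nu;s,s)=0\qquad\text{for all }s\in\mathcal G.
\end{equation}

In $\Gamma(\mu)^{-1}=\sum_j(1-\Gamma(\mu))^j$, the coefficient of a pattern of size $i$ is the integral of a fixed bounded function with respect to $\mu^{\otimes i}$. Hence there are bounded Borel functions $h_{\sigma,\tau}$, not depending on $\mu$ or $\nu$, such that
\begin{equation}
T(\mu,\nu;s,s')=\sum_{k=0}^n\sum_{l=0}^m\ \sum_{\sigma\in\cS_k,\,\tau\in\cS_l}s_\sigma s'_\tau\iint h_{\sigma,\tau}\,d\mu^{\otimes(n-k)}d\nu^{\otimes(m-l)}.
\end{equation}
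Multiply $\mu$ and $\nu$ by arbitrary positive constants in (12) and compare coefficients. This shows that, for each $(k,l)$ separately, the array of integrals in (13) belongs to $\mathcal K_{k,l}$. We may therefore replace the array of functions $(h_{\sigma,\tau})$ by its pointwise orthogonal projection on the finite dimensional space $\mathcal K_{k,l}$, without changing any integral. By Lemma A.2 it is then a finite sum of elements (8), each multiplied by a bounded Borel function $h$.

Now take probability measures $\mu=H_1$ and $\nu=H_2$, and set $s=\Gamma(H_1)$ and $s'=\Gamma(H_2)$. Evaluation at $s$ and at $s'$ is multiplicative, so each element (8) contributes
\[
\{A(s)B(s')-B(s)A(s')\}\,V(s)\,W(s')\iint h\,dH_1^{\otimes(n-k)}dH_2^{\otimes(m-l)}
\]
to (13). We have $A(s)=EA(\pat(X^{1:j}))/j!$, and similarly for the other factors. Up to a constant factor, the contribution is thus the mean of the swap term of order $j$ given by
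\[
\psi(\sigma,\tau;\cdot)=\{A(\sigma)B(\tau)-B(\sigma)A(\tau)\}\,V(\pat(x^{j+1:k}))\,W(\pat(y^{j+1:l}))\,h(x^{k+1:n},y^{l+1:m}).
\]
Collect the terms of each order. By (11), there are swap terms with $Ef=\sum_jE\Psi_j$ for all absolutely continuous $H_1$ and $H_2$, whether or not their copulas agree. Lemma A.1(i), applied to $f-\sum_j\Sym\Psi_j$, gives (3). \qed

\bigskip\noindent\textbf{Proof of Corollary 3.1.}
(i) If the patterns of size $k$ have the same law, so do the patterns of every smaller size. All swap terms then have mean zero, and Theorem 3.1 applies. If some $\sigma\in\cS_k$ has different probabilities, use the test $\alpha+\varepsilon(1\{\pat(X^{1:k})=\sigma\}-1\{\pat(Y^{1:k})=\sigma\})$ with a small $\varepsilon\neq0$.

(ii) We first check that an unbiased test is exact. Given $(H_1,H_2)\in\Tac$, choose an absolutely continuous $H'$ under which some pattern of size two has a different probability than under $H_2$. Its probability under $H_\varepsilon=(1-\varepsilon)H_2+\varepsilon H'$ is a nonconstant polynomial in $\varepsilon$. Hence $(H_1,H_\varepsilon)$ is an alternative for all small $\varepsilon>0$. Letting $\varepsilon\to0$ gives $E\phi\ge\alpha$ at $(H_1,H_2)$, and so $E\phi=\alpha$.

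Let $e=|\cS_k|$. For $v$ on the sphere of radius $1/(2e+2)$ in $\R^{e+1}$, the function
\[
c_v(u)=1+\sum_{j=1}^{e+1}v_j\cos(2\pi ju_1)\cos(2\pi ju_2)
\]
is a positive copula density. The law of the pattern of $k$ draws from $c_v$ is a continuous function of $v$ with values in $\R^e$. By the Borsuk--Ulam theorem it takes the same value at some $v$ and $-v$. Apply (i) to $c_v$ and $c_{-v}$. \qed

\bigskip\noindent\textbf{Proof of Theorem 3.2.}
Under a $\pi$-symmetric copula, a pattern and its reflection have the same probability, which gives sufficiency. For necessity put $f=\Sym\phi-\alpha$.

Consider $2n$ points $z^1,\dots,z^n,\tilde z^1,\dots,\tilde z^n$ whose joint ranks are such that, if $z^i$ has rank vector $(r_q)$, then $\tilde z^i$ has rank vector $(2n+1-r_{\pi(q)})$. For small boxes $B_i,\tilde B_i$ around these points, the law $\sum_iw_i\{\mathsf U(B_i)+\mathsf U(\tilde B_i)\}/2$ has a $\pi$-symmetric copula. Indeed, it is a coordinatewise increasing image of the same mixture of unit cubes centered at the rank vectors, and that mixture is invariant under the reflection. Taking the coefficient of $w_1\cdots w_n$ as in Lemma A.1, we obtain
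\[
\sum_{S\subset\{1,\dots,n\}}f(z^S,\tilde z^{S^c})=0
\]
for almost all such configurations.

The map $\sigma\mapsto\bar\sigma$ extends linearly to $\mathcal H$. It reverses products and commutes with $\Delta$. Use the configuration $\pat(x)\,\rho\,\bar\rho\,\overline{\pat(x)}$, in which $z$ consists of the first two summands and $\tilde z$ of the last two. Keep $x$ and designate all other points as high. With $f^\sharp$ and the bracket defined for one sample, the argument for (10) gives
\[
\sum_{S_1,S_2}f^\sharp\Big(x^{S_1},\ \rho^{S_2}\ \overline{\rho^{S_2^c}}\ \ \overline{\pat(x^{S_1^c})}\Big)=0
\]
almost everywhere. Integrating and summing as before, we get $[\mu,\ g\,\bar g\,\overline{\Gamma(\mu)}]=0$ for all $g\in\mathcal G$.

Let $s\in\mathcal G$ satisfy $\bar s=s$. A series with constant term one has a unique square root with constant term one, as is seen by solving degree by degree. The same holds for series in pairs of patterns. Uniqueness shows that $s^{1/2}$ belongs to $\mathcal G$ and equals its own reflection. For $g=\Gamma(\mu)^{-1}s^{1/2}$ we have $g\,\bar g\,\overline{\Gamma(\mu)}=\Gamma(\mu)^{-1}s$. Therefore $T(\mu;s)=[\mu,\Gamma(\mu)^{-1}s]$ vanishes whenever $s=\bar s\in\mathcal G$, while $T(\mu;\Gamma(\mu))=\int f\,d\mu^{\otimes n}/n!$.

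Reflection acts on $\cR$ as a graded algebra involution. In each positive degree, choose an invariant complement to the span of products of elements of lower degree, and a basis of this complement that consists of even and odd elements. These elements generate $\cR$. They are as numerous in each degree as the original generators, so a count of dimensions shows that they are algebraically independent. An element $s\in\mathcal G$ equals $\bar s$ if and only if all odd generators vanish at $s$. Hence the elements of $\cR_k$ that vanish at all such $s$ are spanned by the monomials $AV$ in which $A$ is an odd generator. The degree $j$ of $A$ is at least two.

Expand $T$ as in (13), separate the degrees by scaling $\mu$, and project as before. It follows that, under every absolutely continuous law, $f$ has the same mean as a fixed finite sum of functions
\[
A(\pat(x^{1:j}))\,V(\pat(x^{j+1:k}))\,h(x^{k+1:n})
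\]
with $A$ odd and $h$ bounded. Lemma A.1(i) completes the proof. \qed

\bigskip\noindent\textbf{Proof of Lemma 4.1.}
Given $K_1$ and $K_2$, transform each coordinate by the corresponding marginal distribution function of $\bar K$. This does not increase $J_\lambda$. The mixture now has uniform margins, so the margins of $K_1$ and $K_2$ are Lipschitz on $[0,1]$ with constant $1/\min(\lambda,1-\lambda)$, and the copulas are unchanged.

Take a convergent sequence of triples $(\lambda,C_1,C_2)$ whose limit has $\lambda\in(0,1)$, and nearly optimal pairs $(K_1,K_2)$ normalized in this way. Along a subsequence the distribution functions converge uniformly. The limits have continuous margins, and by (1) they have the limiting copulas. Relative entropy is jointly lower semicontinuous under weak convergence, which gives the lower semicontinuity of $I$. A constant sequence of triples gives attainment. Finally, $J_\lambda(K_1,K_2)=0$ if and only if $K_1=K_2$. \qed

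\bigskip\noindent\textbf{Proof of Lemma 4.2.}
We may assume $r\ge1$ and $\bar a\le1/2$. The second term in (6) lies between $0$ and $\bar a/(1-\bar a)\le1$, and at most one of the two terms is nonzero. Hence $0\le\chi\le1$.

Take a pair in $\Theta_0$ and condition on the first group. The variables $Z,\xi_1,\dots,\xi_r,\Omega$ are independent. The two patterns in Step 2 are i.i.d., so $EZ=1/2$. Put $\beta=E\xi_1$. Any fixed division of the $b$ observations that define $\Omega$ gives independent samples of sizes $k$ and $l$ with the common copula. Thus $Ea(\Omega)=\beta$, and
\[
E\chi=\frac12\beta^r+\frac12(\bar a-\beta)\sum_{j=0}^{r-1}\bar a^{\,r-1-j}\beta^j=\frac12\bar a^r.
\]
So $p_N^*$ is conditionally uniform. \qed

\begin{lemma}
Suppose that $b\to\infty$ and $k/b\to\lambda\in(0,1)$. Along any sequence for which $D_1\to C_1$ and $D_2\to C_2$, we have $\liminf-b^{-1}\log\bar a\ge I_\lambda(C_1,C_2)$.
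\end{lemma}

\noindent\textbf{Proof of Lemma A.4.}
Fix an integer $R\le b$ and a pattern $\omega\in\cS_b$. On each axis, cut the ranks into $R$ consecutive sets of size at most $2b/R$. This defines $R^d$ cells, indexed by $c\in\{1,\dots,R\}^d$. Let $b_c$ be the number of points in cell $c$. For a division of $\omega$, let $k_c$ and $l_c$ be the numbers of these points in the two parts. Let $K_1$ and $K_2$ spread the masses $k_c/k$ and $l_c/l$ uniformly over the unit cube centered at $c$.

We use the bounds $(b+1)^{-1}e^{b\ent(k/b)}\le\binom bk\le e^{b\ent(k/b)}$. The fraction of divisions with given counts $(k_c)$ is
\[
\prod_c\binom{b_c}{k_c}\Big/\binom bk\le(b+1)\exp\{-bJ_{k/b}(K_1,K_2)\}.
\]
The copula $C_1'$ of $K_1$ agrees with the empirical copula of the first part on the grid of cumulative marginal frequencies. That grid has mesh at most $2b/(Rk)$. Both functions are monotone and $C_1'$ is Lipschitz, so they differ by at most $2db/(Rk)$ everywhere. The same holds for the second part, with $l$ in place of $k$. There are at most $(b+1)^{R^d}$ arrays of counts. Therefore
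\[
\bar a\le(b+1)^{R^d+1}\exp\{-b\inf I_{k/b}(C_1',C_2')\},
\]
where the infimum is over copulas within $\eta+2db/\{R\min(k,l)\}$ of $D_1$ and $D_2$. Let $b\to\infty$ and then $R\to\infty$, and use Lemma 4.1. \qed

\bigskip\noindent\textbf{Proof of Theorem 4.1.}
Write $I=I_\lambda(C_1,C_2)$ and fix $\varepsilon>0$.

(i) Let $K_1,K_2$ be laws on $[0,1]^d$ that attain (5). We first make their margins strictly increasing. A continuous marginal distribution function is flat at countably many levels. Cover these levels by a relatively open set $O\subset[0,1]$ of measure at most $\delta$, and replace the function by its linear interpolant on the preimage of each component of $O$. The result is an increasing homeomorphism of $[0,1]$ whose inverse agrees with the original quantile function outside $O$. Do this for every margin and keep the copulas. The new laws $K_1',K_2'$ are within $d\delta$ of $K_1,K_2$ in total variation. The divergence $J_\lambda$ is continuous in total variation, because its integrand is a continuous function of the two densities and is bounded by a multiple of their sum. Hence $J_\lambda(K_1',K_2')\le I+\varepsilon$ for small $\delta$.

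For $i=1,2$, apply the marginal distribution functions of $K_i'$ and then the marginal quantile functions of $H_i$. This map is strictly increasing in each coordinate and carries $K_i'$ to $H_i$. Let $H_i'$ be the image of $\lambda K_1'+(1-\lambda)K_2'$ under it. Then $(H_1',H_2')\in\Theta_0$, and
\[
\lambda\KL(H_1\|H_1')+(1-\lambda)\KL(H_2\|H_2')\le I+\varepsilon.
\]
Let $\Lambda_N$ be the log likelihood ratio of $(H_1,H_2)$ to $(H_1',H_2')$. By the strong law of large numbers, $\Lambda_N\le N(I+2\varepsilon)$ eventually, almost surely. By a change of measure and validity,
\[
\Pr\{p_N\le e^{-N(I+3\varepsilon)},\ \Lambda_N\le N(I+2\varepsilon)\}\le e^{-N\varepsilon}.
\]
The Borel--Cantelli lemma gives (i).

(ii) By (i) and Lemma 4.2, only the lower bound is needed, and only when $C_1\ne C_2$. Both $L$ and $b$ are of order $\sqrt N$, and we have $k/b\to\lambda$ and $rb/N\to1$. For $j$ observations from a law $H$ with copula $C$, the empirical copula $\hat C$ and the empirical distribution function $\hat H$ satisfy
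\[
\|\hat C-C\|_\infty\le(d+1)\|\hat H-H\|_\infty+d/j,
\]
by (1) and the Lipschitz property of $C$. By Kiefer (1961), $\Pr(\|\hat H-H\|_\infty>t)\le c_1e^{-c_2jt^2}$ for positive constants that depend only on $d$.

Hence, outside an event of probability $O(Le^{-c\sqrt b})$ for some $c>0$, the empirical copulas computed in Steps 1 and 2, and those of the $r$ groups in Step 3, are all within $\eta/2$ of their population copulas. Suppose that this is so and that $N$ is large. Then every $\xi_i$ equals one. Also $Z=1$, since $\|C_1-C_2\|_\infty>2\eta$. For $\varepsilon<I$, Lemma A.4 gives $\bar a\le e^{-b(I-\varepsilon)}\le1/2$. Thus $\chi=1$ and $p_N^*\le e^{-rb(I-\varepsilon)}$. The exceptional probabilities are summable in $N$, which proves (ii). \qed

\bigskip\noindent\textbf{Proof of Theorem 4.2.}
Let a label $\zeta$ equal $1$ with probability $t$ and $2$ otherwise. Given $\zeta$, let $W_1,W_2,\dots$ be i.i.d.\ from $K_\zeta$. Writing $\MI$ for mutual information, put
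\[
\gamma_j(t)=J_t(K_1^{\otimes j},K_2^{\otimes j})=\MI(\zeta;W_1,\dots,W_j).
\]
This is a nonnegative concave function of $t$. By the chain rule and conditional independence,
\[
\gamma_{j+1}(t)-\gamma_j(t)=\gamma_1(t)-\MI(W_{j+1};W_1,\dots,W_j).
\]
These increments are nonincreasing in $j$, so $\gamma_j(t)/j\le\gamma_2(t)/2$ for $j\ge2$. Choose a set $B$ with $K_1(B)\ne K_2(B)$. For $t=\lambda$, the indicators of $W_1\in B$ and $W_2\in B$ have covariance $\lambda(1-\lambda)\{K_1(B)-K_2(B)\}^2>0$. Hence $\MI(W_2;W_1)>0$, and $\gamma_2(\lambda)/2<\gamma_1(\lambda)=I_\lambda(C_1,C_2)$. This is the strict inequality in the theorem.

Consider a block permutation test, and condition on the randomization and on the observations set aside. Let $N_j$ be the number of observations in blocks of size $j$, and let $t_j$ be the fraction of them that belong to the first sample. Let $P_{i,j}$ be the law of a pattern of size $j$ under $C_i$. Introduce an auxiliary law under which all block patterns are independent, and those of size $j$ have the law $t_jP_{1,j}+(1-t_j)P_{2,j}$. Under this law the test rejects with probability at most $\alpha_N$.

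Patterns of size one are constant, and $P_{i,j}$ is the image of $K_i^{\otimes j}$ under the map $\pat$. The relative entropy of the true law of the patterns with respect to the auxiliary law is therefore
\[
\sum_{j\ge2}\frac{N_j}jJ_{t_j}(P_{1,j},P_{2,j})\le\sum_{j\ge2}\frac{N_j}j\gamma_j(t_j)\le\sum_{j\ge2}\frac{N_j}2\gamma_2(t_j)\le\frac N2\gamma_2(n/N).
\]
The last step uses concavity, after adding a nonnegative term for the observations not counted in the sum. The bound also holds unconditionally, if the conditioning variables are given their true law in the auxiliary model. Let $\beta_N$ be the power of the test. Applying the data processing inequality to its decision, we get
\[
\beta_N\log(1/\alpha_N)\le\tfrac N2\gamma_2(n/N)+\log2.
\]
Divide by $N$ and use $\beta_N\to1$ and the continuity of $\gamma_2$ at $\lambda$. \qed

\bigskip\noindent\textbf{Proof of Corollary 4.1.}
Under $\Theta_0$ the $p^{(t)}$ are i.i.d.\ uniform, and each factor of $M_N$ has mean one. Ville's inequality gives the bound on the supremum. The proportion of batch $t$ that comes from $H_1$ tends to $\lambda$. The summable bound in the proof of Theorem 4.1(ii) therefore gives $\liminf-t^{-1}\log p^{(t)}\ge I_\lambda(C_1,C_2)$ almost surely. The first $t$ batches contain $t(t+1)/2$ observations, and $\log t!=o(t^2)$. Hence $\liminf N^{-1}\log M_N\ge I_\lambda(C_1,C_2)$. If $M_N'\ge0$ has mean at most one on $\Theta_0$, then $\min(1,1/M_N')$ is a valid $p$-value. Theorem 4.1(i) gives the upper bound for every such sequence, including $(M_N)$. \qed

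\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Bahadur, R. R. (1971). \textit{Some Limit Theorems in Statistics}. SIAM.

Baringhaus, L. and Gr\"ubel, R. (2026). Pattern-based tests for two-dimensional copulas. arXiv:2605.13710.

Beare, B. K. and Seo, J. (2020). Randomization tests of copula symmetry. \textit{Econometric Theory} 36.

Borga, J., Das, S., Mukherjee, S. and Winkler, P. (2024). Large deviation principle for random permutations. \textit{International Mathematics Research Notices}.

Cartier, P. (2007). A primer of Hopf algebras. In \textit{Frontiers in Number Theory, Physics, and Geometry II}. Springer.

Diakonikolas, I., Kane, D. M. and Liu, S. (2023). Testing closeness of multivariate distributions via Ramsey theory. arXiv:2311.13154.

Garbe, F., Kr\'al', D., Malekshahian, A. and Penaguiao, R. (2025). The dimension of the feasible region of pattern densities. \textit{Mathematical Proceedings of the Cambridge Philosophical Society}.

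H\'ajek, J. (1974). Asymptotic sufficiency of the vector of ranks in the Bahadur sense. \textit{Annals of Statistics} 2.

Kiefer, J. (1961). On large deviations of the empiric d.f.\ of vector chance variables and a law of the iterated logarithm. \textit{Pacific Journal of Mathematics} 11.

Lehmann, E. L. (1951). Consistency and unbiasedness of certain nonparametric tests. \textit{Annals of Mathematical Statistics} 22.

Lehmann, E. L. and Stein, C. (1949). On the theory of some non-parametric hypotheses. \textit{Annals of Mathematical Statistics} 20.

Linnik, Yu.\ V. (1968). \textit{Statistical Problems with Nuisance Parameters}. American Mathematical Society.

Milnor, J. W. and Moore, J. C. (1965). On the structure of Hopf algebras. \textit{Annals of Mathematics} 81.

Moses, L. E. (1963). Rank tests of dispersion. \textit{Annals of Mathematical Statistics} 34.

Ngounou Bakam, Y. I. and Pommeret, D. (2024). Smooth test for equality of copulas. \textit{Electronic Journal of Statistics} 18.

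Raghavachari, M. (1970). On a theorem of Bahadur on the rate of convergence of test statistics. \textit{Annals of Mathematical Statistics} 41.

R\'emillard, B. and Scaillet, O. (2009). Testing for equality between two copulas. \textit{Journal of Multivariate Analysis} 100.

Scheff\'e, H. (1943). On a measure problem arising in the theory of non-parametric tests. \textit{Annals of Mathematical Statistics} 14.

Seo, J. (2018). Randomization tests for equality in dependence structure. arXiv:1811.02105.

Sklar, A. (1959). Fonctions de r\'epartition \`a $n$ dimensions et leurs marges. \textit{Publications de l'Institut de Statistique de l'Universit\'e de Paris} 8.

Vargas, Y. (2014). Hopf algebra of permutation pattern functions. \textit{Proceedings of FPSAC 2014}.

Vovk, V., Gammerman, A. and Shafer, G. (2005). \textit{Algorithmic Learning in a Random World}. Springer.

Zhang, Z., Ramdas, A. and Wang, R. (2024). On the existence of powerful p-values and e-values for composite hypotheses. \textit{Annals of Statistics} 52.
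\par}

\end{document}
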